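# Consistency of the Spectral Kernel Two-Sample Test from a Sample Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) compares two samples through their means in a reproducing kernel Hilbert space. Its limiting null distribution is a weighted sum of $\chi^2$ variables with unknown weights. Gretton, Fukumizu, Harchaoui and Sriperumbudur proved that this distribution is consistently estimated by taking the weights from the spectrum of the centered Gram matrix. We give a short proof of their theorem. Up to centering, the spectral estimate is the law of the sample variance of a single Gaussian random function, so its consistency follows from the law of large numbers on the real line. The central limit theorem on the real line, applied to the same function, gives the null distribution of the MMD. No eigenvalue perturbation inequality, convergence of operators, or limit theorem for U-statistics is needed. The conclusion holds for almost every data sequence, without the original assumption on eigenvalue decay.

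## 1 Introduction

Kernel two-sample tests decide whether distributions $P$ and $Q$ differ by measuring the distance between two empirical means in a reproducing kernel Hilbert space (RKHS) [6]. They apply wherever a kernel is available, whether the observations are vectors, strings or graphs.

Setting a threshold for such a test requires the null distribution of the statistic, which depends asymptotically on infinitely many unknown eigenvalues. Gretton et al. [7] proposed to replace these by the eigenvalues of the normalized, centered Gram matrix. Their Theorem 1 shows that the resulting estimate is consistent, provided the kernel is bounded and the square roots of the population eigenvalues are summable. Analogous results are known for the maximum variance discrepancy [12] and for generalized distance covariance [3]. Two methods are available for problems of this kind. One proves that the empirical spectrum converges, using operator perturbation theory [1, 7, 10, 13]. The other projects onto finitely many directions and controls the remainder [5].

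The contribution of this note is a proof that needs neither method. Draw a Gaussian random function $f$ whose covariance is twice the centered kernel, and compute the sample variance of its values at the data points. With the data fixed, the law of this variance is exactly the uncentered spectral estimate. With $f$ fixed, it converges to the population variance of $f$, whose law is exactly the uncentered null limit. Fubini's theorem combines the two observations.

Section 2 defines the statistic and the estimate. Section 3 reviews the earlier arguments and then states and proves the theorem. Section 4 illustrates the construction for one kernel. The textbook facts we use are stated in Appendix A.

## 2 Background

Let $\mathcal F$ be a real RKHS on a separable metric space $\mathcal X$, with kernel $k$ and continuous feature map $\phi(x)=k(x,\cdot)$. Then $\mathcal F$ is separable. Let $x\sim P$, and assume $\mathbf E\,k(x,x)<\infty$, as is the case for every bounded kernel. Put
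$$\mu:=\mathbf E\,\phi(x),\qquad \tilde k(u,v):=\langle\phi(u)-\mu,\phi(v)-\mu\rangle .$$

The covariance operator $C$, given by $\langle g,Ch\rangle=\operatorname{cov}(g(x),h(x))$, is positive and has finite trace $\tau:=\mathbf E\|\phi(x)-\mu\|^2$. It therefore has an orthonormal eigenbasis $(e_l)$, with eigenvalues $\lambda_l\ge0$ summing to $\tau$. The coordinates $a_l(u):=\langle e_l,\phi(u)-\mu\rangle$ satisfy
$$\mathbf E\,a_l(x)=0,\qquad \mathbf E\,a_l(x)a_r(x)=\lambda_l\delta_{lr},\qquad \sum_l a_l(u)a_l(v)=\tilde k(u,v). \tag{1}$$
The first two identities hold by definition, and the third is Parseval's. They also show that the nonzero $\lambda_l$ are the nonzero eigenvalues of the integral operator with kernel $\tilde k$ on $L^2(P)$. If $\mathcal F$ has finite dimension, we extend $(a_l)$ and $(\lambda_l)$ by zeros.

We work under the null hypothesis, so that $x_1,y_1,x_2,y_2,\dots$ are i.i.d. with law $P$. Writing $d_j:=\phi(x_j)-\phi(y_j)$, the unbiased statistic is
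$$\mathrm{MMD}_u^2:=\frac1{m(m-1)}\sum_{i\ne j}^m\langle d_i,d_j\rangle . \tag{2}$$

The spectrum is estimated from points $w_1,\dots,w_n$. These may be the first sample $x_1,\dots,x_m$, with $n=m$, or the aggregate sample $x_1,y_1,\dots,x_m,y_m$, with $n=2m$. Let $K_{ij}:=k(w_i,w_j)$ and $H:=I-\frac1n\mathbf 1\mathbf 1^\top$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\frac1nHKH$.

Finally, let $z=(z_l)$ be i.i.d. $\mathcal N(0,2)$ variables, independent of the data. The spectral estimate and its target are the laws of
$$\hat W_n:=\sum_{l=1}^n\hat\lambda_l(z_l^2-2)\qquad\text{and}\qquad W:=\sum_{l=1}^\infty\lambda_l(z_l^2-2)=S-2\tau ,$$
where $S:=\sum_l\lambda_lz_l^2$ is almost surely finite because its mean is $2\tau$. We write $\mathbf E_z$ for expectation over $z$ with the data fixed.

## 3 Theory

We first describe what the existing arguments require. We then give the new proof and compare it with them.

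### 3.1 Arguments based on perturbation and truncation

The proof in [7] uses the Cauchy–Schwarz inequality and moment bounds to reduce the problem to $\sum_l|\hat\lambda_l-\lambda_l|\to0$, with both sequences in decreasing order. An infinite-dimensional Hoffman–Wielandt inequality [2] bounds this sum by the trace-norm error of the empirical covariance operator, which tends to zero by [8, Proposition 12]. McDiarmid's inequality handles the centering. The limit law of $m\mathrm{MMD}_u^2$ is imported from [6, Theorem 8], which rests on the theory of degenerate U-statistics.

The shortest variant we know starts from the identity
$$\mathbf E_z(\hat W_n-W)^2=8\sum_l(\hat\lambda_l-\lambda_l)^2,$$
where $\hat\lambda_l=0$ for $l>n$. After accounting for the centering of the Gram matrix, one appeals to $\ell^2$ convergence of spectra [1, 10, 13]. This already removes the square-root condition, but the work now lies in the cited results, which combine a law of large numbers for operators or U-statistics with an eigenvalue perturbation inequality. The limit law of the statistic must still be proved separately.

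Fernández and Rivera [5] treat kernel statistics and their wild bootstrap versions without U-statistics. Their method requires convergence of finite-dimensional projections, a tightness estimate for the remaining directions, and an interchange of limits.

### 3.2 A proof using one Gaussian function

The following statement contains [7, Theorem 1], which assumes in addition that $k$ is bounded and $\sum_l\lambda_l^{1/2}<\infty$.

**Theorem 1** *In the setting of Section 2, as $m\to\infty$,*
$$\hat W_n\xrightarrow{D}W \tag{3}$$
*and*
$$\sup_t\left|\mathbf P(m\mathrm{MMD}_u^2>t)-\mathbf P(\hat W_n>t)\right|\to0 . \tag{4}$$
*Both statements also hold, for almost every data sequence, when the law of $\hat W_n$ is taken conditionally on the data.*

**Proof** Define
$$f(u):=\sum_l z_l\,a_l(u),$$
with $f(u):=0$ where the series diverges. This function is jointly measurable in $(z,u)$ and has two properties.

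**(a)** *For fixed points $u_1,\dots,u_p$, the vector $(f(u_i))_i$ is centered Gaussian with covariance $(2\tilde k(u_i,u_j))_{ij}$.* Indeed, $\sum_la_l(u)^2<\infty$ for each $u$, so the series converges for almost every $z$ by Kolmogorov's criterion. The partial sums are centered Gaussian vectors, and their covariances converge by (1).

**(b)** *For almost every fixed $z$, the variable $f(x)$, $x\sim P$, has mean $0$ and variance $S$.* Indeed, by (1) the terms $z_la_l$ are centered and orthogonal in $L^2(P)$, and their squared norms sum to $S<\infty$. The series thus has an $L^2(P)$ limit with mean $0$ and variance $S$. By the convergence in (a) and Fubini's theorem, for almost every $z$ it also converges $P$-almost everywhere, so this limit is $f$.

*The spectral estimate.* Let $\mathbf f:=(f(w_1),\dots,f(w_n))^\top$, and consider the sample variance
$$S_n:=\frac1n\|H\mathbf f\|^2=\frac1n\sum_{j=1}^nf(w_j)^2-\Big(\frac1n\sum_{j=1}^nf(w_j)\Big)^2 .$$
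Fix the data. The difference $\tilde k-k$ is a sum of functions of one argument, and $H\mathbf 1=0$, so (a) gives $H\mathbf f\sim\mathcal N(0,2HKH)$. Computing the norm in an orthonormal eigenbasis of $HKH$ yields
$$S_n\overset{D}{=}\sum_{l=1}^n\hat\lambda_lz_l^2\qquad\text{given the data.} \tag{5}$$
Now fix $z$ instead. By (b) and the strong law of large numbers, $S_n\to S$ almost surely. By Fubini's theorem, it follows that for almost every data sequence,
$$S_n\to S\qquad\text{for almost every }z. \tag{6}$$

It remains to subtract the means. By (5) and $\mathbf E\,z_l^2z_r^2\le12$,
$$\mathbf E_zS_n^2\le12\Big(\sum_l\hat\lambda_l\Big)^2\le12\Big(\frac1n\sum_{j=1}^nk(w_j,w_j)\Big)^2 .$$
For almost every data sequence, the right side is bounded in $n$ by the strong law. The $S_n$ are then uniformly integrable, so (6) gives $\mathbf E_zS_n\to2\tau$. Hence $S_n-\mathbf E_zS_n\to W$ for almost every $z$. By (5), $S_n-\mathbf E_zS_n$ has the conditional law of $\hat W_n$. This proves the conditional form of (3). Averaging over the data, with bounded convergence, gives the unconditional form.

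*The statistic.* Put
$$G_m:=\frac1{\sqrt m}\sum_{j=1}^m\big(f(x_j)-f(y_j)\big),\qquad V_m:=\frac1m\Big\|\sum_{j=1}^md_j\Big\|^2 .$$
With the data fixed, $G_m\sim\mathcal N(0,2V_m)$ by (a). With $z$ fixed, $G_m\xrightarrow{D}\mathcal N(0,2S)$ by (b) and the central limit theorem. Integrating in the two orders and using bounded convergence, we obtain for every real $t$
$$\mathbf E\,e^{-t^2V_m}=\mathbf E\,e^{\mathrm itG_m}\longrightarrow\mathbf E\,e^{-t^2S}. \tag{7}$$
The Laplace transforms converge, so $V_m\xrightarrow{D}S$. The strong law gives $\frac1m\sum_j\|d_j\|^2\to\mathbf E\|d_1\|^2=2\tau$. By (2) and Slutsky's lemma,
$$m\mathrm{MMD}_u^2=\frac m{m-1}\Big(V_m-\frac1m\sum_{j=1}^m\|d_j\|^2\Big)\xrightarrow{D}W . \tag{8}$$

*Uniformity in $t$.* If some $\lambda_l>0$, then $W$ is the sum of the atomless variable $\lambda_lz_l^2$ and an independent variable, so its distribution function is continuous. By Pólya's theorem, the distribution functions in (8) and in either form of (3) converge to it uniformly. The triangle inequality gives both forms of (4). If every $\lambda_l=0$, then $\phi(x)=\mu$ almost surely. In that case $\mathrm{MMD}_u^2$ and $\hat W_n$ vanish almost surely, and (4) is immediate. ■

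### 3.3 Discussion

The perturbation arguments compare $\hat W_n$ with $W$ by attaching the same $z_l$ to $\hat\lambda_l$ and $\lambda_l$. That choice makes it necessary to show that the two eigenvalue sequences are close. The theorem concerns only laws, however, so we may use any variable with the right law. With the choice (5), the required convergence is that of an ordinary sample variance. No empirical eigenvalue is compared with a population eigenvalue, and the empirical covariance operator never appears. The same function $f$ also supplies the limit (8), which [7] cites from [6].

The ingredients have earlier sources. The series defining $f$ is a Karhunen–Loève expansion. The identity $\mathbf E_zG_m^2=2V_m$ is the known Gaussian process interpretation of the MMD [9, Proposition 6.1], which is closely related to Brownian distance covariance [15]. Writing the exponential of a negative squared norm as a Gaussian characteristic function, as in (7), is a classical device [14], known in physics as the Hubbard–Stratonovich transformation. What is new, to our knowledge, is the proof of Theorem 1 through the coupling (5)–(6), together with the use of the same function for the statistic. We claim no novelty for (8) itself or for the weaker hypotheses.

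The perturbation arguments remain useful for questions beyond Theorem 1. They give error bounds for the eigenvalues [10, 13], and they extend to indefinite kernels [1, 10], which cannot serve as covariances.

## 4 Example

Let $P$ be uniform on $[0,1]$ and let $k(u,v)=\min(u,v)$. The RKHS consists of the absolutely continuous functions $g$ with $g(0)=0$ and $g'\in L^2$, normed by $\|g'\|_{L^2}$. The functions $e_l(u)=\sqrt2\,(\cos(\pi lu)-1)/(\pi l)$ form an orthonormal basis. Their centered versions are orthogonal in $L^2(P)$, so this is an eigenbasis of $C$, with
$$a_l(u)=\frac{\sqrt2\cos(\pi lu)}{\pi l},\qquad\lambda_l=\frac1{\pi^2l^2}.$$
Here $f$ is distributed as $\sqrt2\,(B-\int_0^1B)$ for a standard Brownian motion $B$. Statement (6) says that the sample variance of a Brownian path, observed at independent uniform times, tends to the variance of that path over $[0,1]$. Since $\sum_l\lambda_l^{1/2}=\infty$, this bounded kernel is covered by Theorem 1 but not by its original formulation.

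## 5 Conclusion

We have proved that the Gram matrix spectrum gives a consistent estimate of the null distribution of the MMD, by conditioning in two orders on the data and on one Gaussian function. The law of large numbers for that function gives the limit of the estimate, and the central limit theorem gives the same limit for the statistic.

## A Standard results used in the proof

Section 2 uses the fact that a positive operator of finite trace on a separable Hilbert space has an orthonormal eigenbasis. The proof uses Fubini's theorem, bounded convergence, Slutsky's lemma, and the strong law and central limit theorem for i.i.d. real variables. It also uses the following facts about real random variables [4, 11].

1. **Kolmogorov's criterion.** A series of independent centered variables with summable variances converges almost surely.
2. **Uniform integrability.** If $\xi_n\to\xi$ almost surely and $\sup_n\mathbf E\xi_n^2<\infty$, then $\mathbf E\xi_n\to\mathbf E\xi$.
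3. **Continuity theorem for Laplace transforms.** If $\xi_n$ and $\xi$ take values in $[0,\infty)$ and $\mathbf Ee^{-s\xi_n}\to\mathbf Ee^{-s\xi}$ for all $s>0$, then $\xi_n\xrightarrow{D}\xi$.
4. **Pólya's theorem.** If $\xi_n\xrightarrow{D}\xi$ and $\xi$ has a continuous distribution function, then $\sup_t|\mathbf P(\xi_n>t)-\mathbf P(\xi>t)|\to0$.
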